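\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Sy}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathsf T}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\bb}{\bar b}
\newcommand{\bd}{\bar\delta}
\newcommand{\hh}{\tilde h}

\title{Learning Orthogonal Multi-Index Models with Vanilla Gradient Flow:\\ Extensive Rank, Dimension-Free Width and Sequential Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xu, Du and Fazel showed that a two-layer network with standard initialization learns a sum of $r$ orthogonal ridge functions in $\mathbb R^d$ one Hermite order at a time. They use scheduled weight decay and neuron-dependent step sizes, take $r$ between roughly $\log^2d$ and $\log^3d$, and need width $d^3$ and $d^{3+c}$ samples. We prove global convergence for vanilla gradient flow, with neither modification, for all large $r$ with $\log d\le r\le d$. The width is polynomial in $r$ alone. For smooth activations $d\cdot\mathrm{poly}(r)$ samples suffice, and for the absolute value $d^2\cdot\mathrm{poly}(r)$ suffice. Any accuracy can be reached, and we find the three transition times with their leading constants. At large rank the target directions are learned one after another. We follow this cascade with a symmetrized network that is driven by the actual trajectory, and we show that the initialization nearly determines its order.
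\end{abstract}

\section{Introduction}
A basic test for a theory of feature learning is whether it can explain how an unmodified gradient method learns the target
\[
f_*(x)=\sum_{j=1}^r\sigma(w_j^{*\top}x),\qquad x\sim N(0,I_d),
\]
with orthonormal $w_1^*,\dots,w_r^*$. For ReLU-like activations the Hermite components of $f_*$ play different roles. The mean fixes the scale of the network, degree two reveals the span of the $w_j^*$, and only higher degrees distinguish the directions. Under standard initialization the network output is never negligible, so the neurons interact throughout training.

Zhou, Xu, Du and Fazel \cite{ZXDF} recently proved convergence and incremental learning in this regime. Their flow applies weight decay of order $r$, multiplies the step size of selected neurons by the width for a short period, and later switches the decay off. They ask whether vanilla gradient flow can be analyzed, and whether the sample size can approach what the information exponent suggests. We answer the first question, and for smooth activations we answer the second as far as the dependence on $d$ is concerned.

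\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $r$ be large and $\log d\le r\le d$. From standard initialization, vanilla gradient flow on the empirical square loss of a network of width $\mathrm{poly}(r)$ learns $f_*$ to any accuracy. For smooth activations the sample size is linear in $d$. The loss drops in three sharp steps, in Hermite order.
\end{theorem}

\subsection{Related works, key challenges and our contributions}
\paragraph{Vanilla dynamics at large rank.} The table compares our result with the main theorem of \cite{ZXDF}. The model, the loss and the initialization are the same. The last row omits the term $\widetilde O(dr^4/\varepsilon^2)$ that both results use for arbitrarily small error $\varepsilon$.
\begin{center}\small
\begin{tabular}{l|l|l}
&\cite{ZXDF}&Theorem~\ref{thm:main}\\\hline
Weight decay&order $r$, then switched off&none\\
Step size&depends on neuron and time&constant\\
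Rank&$\log^2d\,\log^2r<r<\log^3d/\log^2r$&$\log d\le r\le d$\\
Width&at least $d^3$&$\mathrm{poly}(r)$\\
Error, smooth $\sigma$&$\varepsilon>e^{-\log^2r}$&any $\varepsilon>0$\\
Samples&$d^{3+c}$&$d\,\mathrm{poly}(r)$; $d^2\mathrm{poly}(r)$ for $|x|$
\end{tabular}
\end{center}

\paragraph{Sequential competition.} In the range of \cite{ZXDF}, all directions emerge almost together, and a balance between directions reduces the dynamics to two variables. At width $\mathrm{poly}(r)$ we cannot rely on this balance. Each learned direction drains one coordinate of the non-aligned neurons, which speeds up the other directions. A neuron whose remaining coordinates happen to be small speeds up even more, and it could become large without aligning. Excluding this is the main difficulty, because the set of remaining directions depends on every neuron.

\paragraph{Symmetry-based finite-width approximation.} Sign symmetry was used in \cite{LMZ}. The finite symmetrized network, the split into dense and potential neurons, and the Lotka--Volterra description are taken from \cite{ZXDF}. The favorable sign of the interaction term in coupling estimates appears in \cite{MHDGM,GWB}. The uniform-in-time coupling of \cite{GB} has a cost exponential in $\int\sqrt{\Ls_t}\,dt$, and our plateau alone contributes about $r^{3/2}/\log r$ to this integral. Our new step is to let the reference system read the aligned masses from the actual network, so that emergence times never have to be coupled.

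\paragraph{Comparison with other works on orthogonal multi-index models.} For $r=d$, \cite{LMZ} analyze a truncated gradient descent. The tensor deflation analysis of \cite{GRWZ} uses regularization and reinitialization. Ren and Lee \cite{RL} obtain $\widetilde O(d\,\mathrm{poly}(r))$ samples with spherical SGD on the correlation loss and a separate fit of the second layer. Sequential emergence under vanilla SGD is proved in \cite{RNWL}, for initialization scale $d^{-C}$, rank $r\le d^c$, and activations with no Hermite component of degree at most two. The ReLU results \cite{ZLC,LLWW} treat a bounded number of neurons with small initialization. A linear sample size for full-batch descent on a single-index model is obtained in \cite{KJWSM}. Our treatment of the samples adapts the random-sign and leave-one-out sequences of \cite{CCFM}.

\section{Preliminaries and problem setup}\label{sec:setup}
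\paragraph{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean, operator or Gaussian $L^2$ norm, and $\bar w=w/\|w\|$. Constants $C,c>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $\sigma$ and may change between occurrences. Likewise, $P$ denotes any factor of the form $r^C$. We write $x_\pm=\max(\pm x,0)$.

\paragraph{Setup.} After a rotation, $w_j^*=e_j$. Let $\Pi$ be the projection onto the first $r$ coordinates and put $d'=d-r$. The network is
\[
f_W=\frac1m\sum_{i=1}^m\phi_{w_i},\qquad \phi_w(x)=\|w\|^2\sigma(\bar w^\top x).
\]
Let $\Ls(W)=\frac12\|f_W-f_*\|^2$, and let $\widehat\Ls$ be its empirical version on $n$ independent Gaussian inputs. We study
\begin{equation}\label{eq:gf}
\dot w_i=-m\nabla_{w_i}\widehat\Ls(W),\qquad w_i(0)\overset{\rm iid}\sim N(0,I_d/d),
\end{equation}
and write $\Ls_t=\Ls(W(t))$. For $\sigma=|\cdot|$ our results hold for every solution of the Clarke differential inclusion.

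\paragraph{Hermite and tensor decomposition.} Let $c_k$ be the square of the $k$th normalized Hermite coefficient of $\sigma$, and let $c_+=\sum_{k\ge4}c_k$. The following is weaker than the assumption in \cite{ZXDF}.
\begin{assumption}[Activation]\label{as}
The function $\sigma$ is even and $c_0,c_2,c_4>0$. Either $\sigma=|\cdot|$, or $\sigma$ is \emph{smooth}, meaning $C^2$ with bounded $\sigma'$ and $\sigma''$.
\end{assumption}
Since $\sigma$ is Lipschitz, $\sum kc_k<\infty$. Put $\T_k=\frac1m\sum_i\|w_i\|^2\bar w_i^{\otimes k}$ and $M_W=\T_0$. Hermite orthogonality gives
\begin{equation}\label{eq:herm}
\langle\phi_w,\phi_v\rangle=\|w\|^2\|v\|^2\sum_kc_k(\bar w^\top\bar v)^k,\qquad 2\Ls=\sum_kc_k\Big\|\T_k-\sum_je_j^{\otimes k}\Big\|_F^2 .
\end{equation}
The target energies are $E_0=c_0r^2/2$ and $E_k=c_kr/2$ for $k\ge1$, and $E_{\ge k}=\sum_{k'\ge k}E_{k'}$. For $g\in L^2$ let $\Psi_g(w)=\langle g,\phi_w\rangle$. Then \eqref{eq:gf} reads
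\[
\dot w_i=F_i(W)+\zeta_i(W),\qquad F_i(W)=\nabla\Psi_{f_*-f_W}(w_i),
\]
where $\zeta_i$ is the sampling error.

\section{Main Results}\label{sec:main}
\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{as} there is $K_0=K_0(\sigma)$ with the following property. Fix $K\ge K_0$ and $\eta\in(0,1)$. Let $r\ge r_0(\sigma,K,\eta)$ and
\[
\log d\le r\le d,\qquad r^{K_0}\le m\le r^K,\qquad n\ge\begin{cases}dm^2&\text{if $\sigma$ is smooth},\\ d^2m^2&\text{if }\sigma=|\cdot|.\end{cases}
\]
Define
\[
\tau_0=\frac{\log r}{4c_0r},\qquad\tau_2=\frac{\log(d/r)}{4c_2},\qquad\tau_4=\frac r{16c_4\log m}.
\]
With probability at least $1-1/r$, the flow \eqref{eq:gf} satisfies
\begin{equation}\label{eq:rate}
\Ls_t\le C\Big(\frac rt+r^2\sqrt{\frac{d\log n}n}\Big)\qquad\text{for all }t\ge2(\tau_2+\tau_4).
\end{equation}
On the same event, for a constant $C_\eta=C_\eta(\sigma)$, the loss has the following profile.
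\begin{center}\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}\hline
Component&Before the transition&After the transition\\\hline
$0$th order&$\Ls_t\ge(1-\eta)E_{\ge0}$ for $t\le\tau_0-C_\eta/r$&$\Ls_t\le\eta E_0$ for $t\ge\tau_0+C_\eta/r$\\
&&$\Ls_t\le(1+\eta)E_{\ge2}$ for $t\ge3\tau_0$\\\hline
$2$nd order&$\Ls_t\ge(1-\eta)E_{\ge2}$ for $t\le\tau_2-C_\eta$&$\Ls_t\le(1+\eta)E_{\ge4}$ for $t\ge\tau_2+C_\eta$\\\hline
$\ge4$th order&$\Ls_t\ge(1-\eta)E_{\ge4}$ for $t\le\tau_2+(1-\eta)\tau_4$&$\Ls_t\le C_\eta\log m$ for $t\ge\tau_2+(1+\eta)\tau_4$\\\hline
\end{tabular}
\end{center}
\end{theorem}

Thus error $\varepsilon\le1$ is reached in time $O(r/\varepsilon)$ once also $n/\log n\ge Cdr^4/\varepsilon^2$. In the rank range of \cite{ZXDF}, the width is polylogarithmic in $d$, and smooth activations need $\widetilde O(d/\varepsilon^2)$ samples.

The theorem does not cover widths superpolynomial in $r$. The final phase is also slower than with weight decay, where \cite{ZXDF} reach error $e^{-\log^2r}$ in time $O(r/\log m)$. This slowdown is real: the proof shows that vanilla flow has $\Ls_t\ge r^{-C}$ for all $t\le r^3$.

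Sections~\ref{sec:sym}--\ref{sec:coup} define the objects of the proof and explain its plan. The proofs are in the appendices. Throughout,
\[
\ell=\log m,\qquad\iota=m^{-1/3},\qquad\iota_*=m^{-1/8}.
\]
The exponent $K_0$ is chosen last, so that the negative powers of $m$ below absorb all factors $P$. The symbol $o(1)$ refers to $r\to\infty$ with $K$ fixed.

\section{Symmetry in Dynamics}\label{sec:sym}
\paragraph{Dense and potential neurons.} Put $y_j(w)=w_j^2$ for $j\in[r]$ and $y_0(w)=\|\Pi^\perp w\|^2$. The index $j$ ranges over $[r]$. Unless stated otherwise, $l$ ranges over $\{0,\dots,r\}$, and the index $0$ is omitted if $d'=0$. Let
\[
X_{ij}=d\,y_j(w_i(0)),\quad X_{i0}=\tfrac d{d'}\,y_0(w_i(0)),\quad S_j=\{i:X_{ij}\ge\tfrac32\ell\},\quad D=[m]\setminus\textstyle\bigcup_jS_j .
\]
With high probability the $S_j$ are disjoint. A neuron $i\in S_j$ is \emph{potential}, with \emph{lead coordinate} $j(i)=j$. Neurons in $D$ are \emph{dense} and have no lead coordinate.

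\paragraph{A symmetrized network with prescribed aligned mass.} Let $\Sy$ average a function over the group $\{\pm1\}^r\times O(d')$. Set
\[
t_0=\tfrac1{4c_2}\log\max(1,d\iota),\qquad T=t_0+\bar T,\qquad\bar T=r^{C_1+3},
\]
where $C_1$ is the constant of Lemma~\ref{lem:local}. From the actual trajectory, define
\[
A(t)=\exp\Big(2c_0\int_0^t(r-M_W)\Big),\qquad a_j(t)=\frac1m\sum_{i\in S_j}w_{ij}(t)^2 .
\]
We round $(A(t_0),a)$ to an element $(A',a')$ of a deterministic finite set $\mathcal A$, with uniform error at most $2\iota$ on $[t_0,T]$; see Lemma~\ref{lem:net}. The reference particles $v_i$ start at time $t_0$ from $A'(e^{2c_2t_0}\Pi+\Pi^\perp)w_i(0)$. The dense ones follow
\[
\dot v_i=\nabla\Psi(v_i),\qquad\Psi=\Psi_{g'},\qquad g'=\sum_j(1-a_j')\phi_{e_j}-\Sy\check f,\qquad\check f=\frac1m\sum_{i\in D}\phi_{v_i}.
\]
Since $\Psi$ is invariant, $\nabla\Psi(w)=2G(w)w$, where $G=\mathrm{diag}(G_1,\dots,G_r,G_0I_{d'})$ and $G_l=\partial\Psi/\partial y_l$. For a potential neuron we set the lead coordinate of $v_i$ equal to that of $w_i$ at all times $t\ge t_0$. Its other coordinates follow $\dot v_i=2G(w_i)v_i$. The discrepancy between the two residuals is
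\[
\xi=g'-(f_*-f_W).
\]

\section{Training dynamics of the symmetrized network}\label{sec:dyn}
\subsection{The competitive system}
The dense masses and the residuals are
\begin{gather*}
b_l=\frac1m\sum_{i\in D}y_l(v_i),\quad B=\sum_lb_l,\quad\mu_j=a_j+b_j,\quad q_j=\frac{a_j}{\mu_j},\quad M=B+\sum_ja_j,\\
\delta_j=1-a_j,\quad\delta_0=0,\quad\rho_j=1-\mu_j,\quad R_2=\sum_j\rho_j^2+\frac{b_0^2}{d'},\\
\gamma=c_0(r-M),\quad\alpha_j=\gamma+c_2\rho_j,\quad\alpha_0=\gamma-c_2\frac{b_0}{d'}.
\end{gather*}
To leading order, $\dot b_l=4\alpha_lb_l$ and $\dot a_j=4(\alpha_j+c_+\delta_j)a_j$. We analyze this Lotka--Volterra system without assuming any balance between directions. Errors are measured with
\begin{gather*}
\bb=\max(b_1,\dots,b_r,b_0/d'),\quad\bd=\max_j|\delta_j|,\quad\bd_-=\max_j(\delta_j)_-,\quad\err=\frac{(\bd+\bb)\bb}B+\bar T^{-2},\\
\bar\alpha=\gamma+c_2\max_j(\rho_j)_+,\qquad\omega^2=\min(1,\mu_1,\dots,\mu_r).
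\end{gather*}

To describe single neurons, let $h(p)=\sum_{k\ge2}kc_{2k}p^{k-1}$ and $\hh(p)=\sum_{k\ge2}(k-1)c_{2k}p^k$. On $[0,1]$,
\begin{equation}\label{eq:h}
h=2c_4p+O(p^2),\quad\hh=c_4p^2+O(p^3),\quad c_4p\le h-\hh=c_++O(1-p),\quad h(1)\ge2c_+ .
\end{equation}
Let $u_i$ be the point where $G$ is evaluated: $u_i=v_i$ for dense neurons and $u_i=w_i$ for potential ones. Define
\[
p_{il}=\frac{y_l(u_i)}{\|u_i\|^2},\quad\lambda_i=\exp\Big(-4\int_{t_0}^t\sum_j\delta_j\hh(p_{ij})\Big),\quad z_{il}=\frac{y_l(v_i)}{\lambda_ib_l},\quad Q_i=\sum_{l\ne j(i)}b_lz_{il}.
\]
The \emph{global clock} and the \emph{clock of neuron $i$} are
\[
\theta(t)=8c_4\int_{t_0}^t\frac{\bb}B,\qquad\theta_i(t)=8c_4\int_{t_0}^t\frac\bb{Q_i}.
\]
As in tensor-power dynamics \cite{GRWZ,RNWL}, a lead coordinate blows up at a predictable clock value. Here that value is $\chi_i=\chi(X_{i,j(i)})$, where $\chi(z)=\frac13\log\frac z{z-3}$. For $\theta\in[0.4/\ell,0.6/\ell]$ put
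\[
N(\theta)=m\Pr\big(X_{11}\ge\chi^{-1}(\theta)\big),\qquad J(\theta)=\{j:\max_iX_{ij}<\chi^{-1}(\theta)\}.
\]
Since $\chi^{-1}(\theta)>\frac32\ell$ in this range, $j\in J(\theta)$ exactly when $\chi_i>\theta$ for all $i\in S_j$. Define $\theta_A<\theta_C<\theta_B$ by
\[
N(\theta_A)=\ell^{-10},\qquad N(\theta_C)=2\log r,\qquad N(\theta_B)=\ell^{10},
\]
and write $J_A=J(\theta_A)$. Gaussian tail estimates give
\begin{equation}\label{eq:N}
(\log N)'\asymp\ell^2,\qquad\theta_A=\frac{1+o(1)}{2\ell},\qquad\theta_B-\theta_A\le C\ell^{-2}\log\ell .
\end{equation}

\subsection{Training dynamics in stages}
Let $s_j^-$ and $s_j$ be the first times after $t_0$ at which $a_j=m^{-1/2}$ and $a_j=b_j$, respectively. The directions not yet learned form the set $\U(t)=\{j:s_j>t\}$. Set
\[
T_1=\inf\{t:\bb=\tfrac12\},\qquad T_2=\inf\{t:\theta=\theta_A-\ell^{-2}\},\qquad T_3=\max_js_j .
\]
\paragraph{Stage 1: learning the mean and the subspace ($t\le T_1$).} The total mass follows a logistic equation, and the components in the target subspace grow exponentially.

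\paragraph{Stage 2.1: the plateau ($T_1\le t\le T_2$).} Almost all $b_j$ are close to $1$. We compute the lead coordinates with clock error $O(\ell^{-3})$. This is finer than the scale $\ell^{-2}$ on which the best neurons of different directions differ.

\paragraph{Stage 2.2: the cascade ($T_2\le t\le T_3$).} Without weight decay, a learned direction loses its dense mass slowly. These leftovers keep $B$ above $\ell^{3.9}$, and then all but $\ell^3$ neurons follow the global clock. As a result $\U(t)$ is close to $J(\theta(t))$. The latter set is determined by independent columns of the initialization, so \emph{every} neuron has substantial norm on it. This rules out the speed-up described in the introduction.

\paragraph{Stage 3: convergence ($t\ge T_3$).} A Lyapunov function brings the loss below $r^{-C_1}$ by time $T$. A local gradient inequality then applies for all later times.

\section{Coupling the symmetrized network and finite-width network}\label{sec:coup}
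The strongly unstable directions of the flow are the lead coordinates, and in these $v_i$ and $w_i$ agree by construction. In all other directions errors grow at rate at most $2\bar\alpha$, up to terms with bounded integral. We show that $\exp\int_s^t2\bar\alpha\le C\omega(t)/\omega(s)$. Hence, apart from factors $P$, errors are amplified only during Stage 1. The price is that the reference depends on the actual trajectory. We pay it with a union bound over $\mathcal A$, whose log-cardinality is at most $Pm^{1/3}$.

\section{Conclusion}
Vanilla gradient flow from standard initialization learns orthogonal multi-index targets of any large rank between $\log d$ and $d$, with width polynomial in the rank. We have not optimized $K_0$ or $r_0$. It remains open to reach near-linear width in $r$, to obtain a sample size linear in $d$ for $|x|$, and to treat unequal or non-orthogonal teacher neurons.

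\appendix
\section{Omitted results and proofs in Sections \ref{sec:main}--\ref{sec:dyn}}
We work on the events of Lemmas~\ref{lem:init}, \ref{lem:early}, \ref{lem:net} and \ref{lem:sample}. Each fails with probability $o(1/r)$. Differential inequalities hold almost everywhere.

\subsection{Induction hypothesis and proof of Theorem~\ref{thm:main}}
Let $t_*\le T$ be maximal such that the following hold on $[t_0,t_*]$.
\begin{enumerate}[label=(H\arabic*)]
\item $\|w_i-v_i\|\le\iota_*\|v_i\|$ for all $i$, $\ \|\xi\|\le\iota_*\omega$, and $\omega^2\ge m^{-2/5}$.
\item $X_{il}/2\le z_{il}\le5X_{il}$ for all $i$ and $l\ne j(i)$.
\item $B\ge\ell^{7/2}\bb$, and $Q_i\ge\ell^{-1/4}B$ for all $i$.
\item $\int_{t_0}^t\err\le1$ and $\int_{t_0}^t\bd_-\le\log r$.
\item $z_{ij}(t\wedge T_2)\le\ell^3$ for $j\in J_A$ and $i\in S_j$.
\item $\theta(t\wedge T_3)\le\theta_B+\ell^{-2}$.
\end{enumerate}
They hold strictly at $t_0$ by Lemmas~\ref{lem:init}, \ref{lem:early} and \ref{lem:net}; for $\xi$, use the computation \eqref{eq:xi0}. All statements about the reference system are made on $[t_0,t_*]$. An upper bound on a hitting time refers to its minimum with $t_*$.

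\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each hypothesis holds strictly on $[t_0,t_*]$. This is shown in Lemma~\ref{lem:coup} for (H1), Lemma~\ref{lem:nonlead} for (H2), Lemmas~\ref{lem:res}, \ref{lem:nonlead} and \ref{lem:order} for (H3), Lemmas~\ref{lem:lv} and \ref{lem:res} for (H4), Lemma~\ref{lem:plateau} for (H5), and Lemma~\ref{lem:order} for (H6). By continuity, $t_*=T$.

\emph{Times.} We have $0\le\tau_2-t_0\le C\ell$. Lemma~\ref{lem:plateau} and \eqref{eq:N} give $T_2=t_0+(1+o(1))\tau_4$. On $[T_2,T_3]$ we have $\dot\theta\ge c/r$, so (H6) gives $T_3-T_2=o(\tau_4)$.

\emph{The rate.} Let $\G^2=\frac1m\sum_i\|F_i\|^2$. With $\eta_n$ from Lemma~\ref{lem:sample},
\begin{equation}\label{eq:descent}
\dot\Ls\le-\G^2+\sqrt{2r}\,\eta_n\G\le r\eta_n^2 .
\end{equation}
So on $[0,T]$ the loss can increase by at most $Tr\eta_n^2\le r\eta_n\le P/m$. After $T_3$, Lemma~\ref{lem:lv} gives $q_j\ge c$ and $\bb\le C/(1+t-T_3)$. Lemma~\ref{lem:lv}(a) and \eqref{eq:loss} then give $\int_{T_3}^T\Ls\le Cr$. Therefore
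\begin{equation}\label{eq:tail}
\Ls_t\le Cr/(t-T_3)+Cr\eta_n
\end{equation}
for $T_3<t\le T$, and in particular $\Ls_T<r^{-C_1}$. By Lemma~\ref{lem:local} and \eqref{eq:descent}, $\dot\Ls\le-c\Ls^2/r$ whenever $Cr\eta_n\le\Ls\le r^{-C_1}$. Hence \eqref{eq:tail} holds for all $t>T_3$. This proves \eqref{eq:rate} and the last entry of the table. It also shows that each upper bound in the table need only be checked at its first time.

\emph{The profile.} For $t\le t_0$, Lemma~\ref{lem:early} gives $\Ls_t=\frac{c_0}2(r-M_W)^2+(1+o(1))E_{\ge2}$. For $t\ge t_0$ we use \eqref{eq:loss}. The mass, represented by $A^2$ before $t_0$ and by $M$ afterwards, obeys \eqref{eq:logistic}. For $t\le3\tau_0$ it therefore equals $(r+O(1))/(1+\Theta(r)e^{-4c_0rt})$. In Stage 1.2,
\[
R_2\le r(1-\bb)^2+\bb b_0+o(r)\le r(1-\bb)+o(r).
\]
These facts give the first row. The second row follows from the last claim of Lemma~\ref{lem:stage1}. For $t\le T_2$, (H5) gives $\delta_j=1-o(1)$ on $J_A$, and $|J_A|=(1-o(1))r$. This gives the remaining lower bound.

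Finally we prove the remark after the theorem. By \eqref{eq:herm}, $\T_0-\sum_j(\T_4)_{jjjj}\le C\sqrt{r\Ls}$. Every neuron contributes a nonnegative amount to the left side. On $[t_0,T]$ the dense ones contribute at least $B/4\ge1/P$, by Lemma~\ref{lem:res}. So $\Ls_t\ge1/P$ for $t\le T$.
\end{proof}

\subsection{Effective equations}
\begin{lemma}\label{lem:eff}
With $\delta=(\delta_1,\dots,\delta_r)$,
\begin{align}
\tfrac14\ddt\log b_l&=\alpha_l+O(\err),\label{eq:b}\\
\tfrac14\dot a_j&=a_j(\alpha_j+c_+\delta_j)+O\big((a_j+m^{-2/3})\err\big),\label{eq:a}\\
\tfrac14\ddt\log\mu_j&=\alpha_j+c_+q_j\delta_j+O(\err),\label{eq:mu}\\
\tfrac14\ddt\log z_{il}&=\delta_lh(p_{il})+O(\err),\label{eq:z}\\
\sqrt{2\Ls}&=\big(\gamma^2/c_0+c_2R_2+c_+\|\delta\|^2\big)^{1/2}+O(\bb+\iota_*).\label{eq:loss}
\end{align}
For a lead coordinate, \eqref{eq:z} is asserted when $t\le s_l^-$ or $p_{il}\ge\frac12$. Moreover,
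\begin{align}
\ddt\log\omega&\ge2\bar\alpha-C\,\err,\label{eq:om}\\
\tfrac14\ddt\log(\bb/b_j)&\le-c_2(\bb-b_j)+C\,\err\qquad\text{for }t\le s_j^-.\label{eq:bal}
\end{align}
\end{lemma}
\begin{proof}
\emph{Consequences of the hypotheses.} Lemma~\ref{lem:sample} and (H1) give $M\le3r$. Terms of size $P\iota_*$ are at most $\bar T^{-2}\le\err$. By (H1),
\begin{equation}\label{eq:p}
p_{il}=\frac{b_lz_{il}}{\sum_{l'}b_{l'}z_{il'}}+O(\iota_*),
\end{equation}
and for a lead coordinate the error is a factor $1+O(\iota_*)$. Thus
\begin{equation}\label{eq:pmax}
p_{ij}\le C\ell\bb/Q_i+C\iota_*\le C\ell^{-9/4}\qquad(j\ne j(i)).
\end{equation}
By (H4), $\lambda_i\le2$ for dense neurons and $\lambda_i\le P$ for all neurons. The non-lead part of $v_i$ has squared norm $\lambda_iQ_i\le C\lambda_i\ell B$. This is at most $P$, and it is less than $r^2$ for dense neurons.

Let $X'_{ij}=X_{ij}1\{X_{ij}<\frac32\ell\}$ and $Q_i^\circ=b_0X_{i0}+\sum_jb_jX'_{ij}$. Lemma~\ref{lem:init}(a), together with (c) for the weights $b_j/\bb$, gives
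\begin{equation}\label{eq:Qavg}
\frac1{|I|}\sum_{i\in I}\Big|\frac{Q_i^\circ}B-1\Big|\le C\ell^{-5/4}+C\sqrt{\ell/|I|}\qquad\text{for all $I\subset[m]$ with }|I|\ge\ell .
\end{equation}
Since $Q_i\ge Q_i^\circ/2$, at most $C\ell$ neurons have $Q_i<B/4$. They contribute at most $P/m$ to the averages over $D$ below.

\emph{The vector field.} Let $\nu$ be the group average of the measure $\frac1m\sum_{i\in D}\|v_i\|^2\delta_{\bar v_i}$. For $k,k'\in[d]$ put $\Sigma_{kk'}=\int v_k^2v_{k'}^2\,d\nu$. By sign symmetry,
\begin{equation}\label{eq:four}
\int(x^\top v)^4d\nu=3\sum_{k,k'}\Sigma_{kk'}x_k^2x_{k'}^2-2\sum_k\Sigma_{kk}x_k^4 .
\end{equation}
By (H2) and Lemma~\ref{lem:init}(b), $\Sigma_{jj}=\frac1m\sum_{i\in D}\lambda_ib_j^2z_{ij}^2/Q_i\le Cb_j^2/B$; for the neurons with $Q_i<B/4$ use (H3). In the same way $\Sigma_{kk}\le C(b_0/d')^2/B$ for $k>r$. By Cauchy--Schwarz, all $\Sigma_{kk'}$ are at most $C\bb^2/B$, and so is \eqref{eq:four} for unit $x$.

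Let $V=\int H_v\,d\nu$, with $H_v$ as in Lemma~\ref{lem:kernel}. That lemma gives $\|\nabla^2V\|\le C\bb^2/B$. Since $V$ is even in each coordinate, $|\partial V/\partial y_l|\le C\bb^2/B$ as well. By \eqref{eq:herm},
\begin{equation}\label{eq:Psi}
\Psi=\sum_l\alpha_ly_l+\sum_j\delta_jH_{e_j}-V+\sum_j(a_j-a'_j)\Psi_{\phi_{e_j}},
\end{equation}
and the last sum has Hessian $O(r\iota)$. Differentiating in $y_l$ gives
\begin{equation}\label{eq:G}
G_l(u_i)=\alpha_l+\delta_lh(p_{il})-\sum_j\delta_j\hh(p_{ij})-\frac{\partial V}{\partial y_l}(u_i)+O(r\iota).
\end{equation}

\emph{The equations.} We have $\frac14\ddt\log b_l=\frac1m\sum_{i\in D}\lambda_iz_{il}G_l(v_i)$, and the weights $\lambda_iz_{il}/m$ sum to one. If $Q_i\ge B/4$ then $p_{ij}\le Cb_jX_{ij}/B$. By Lemma~\ref{lem:init}(b), the weighted averages of $h(p_{ij})$ and of $\sum_j\hh(p_{ij})$ are $O(\bb/B+P/m)$. This gives \eqref{eq:b}, and then \eqref{eq:z} for non-lead coordinates.

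A lead coordinate satisfies $\dot w_{ij}=2G_j(w_i)w_{ij}+O(\iota_*\omega\|w_i\|)$. So \eqref{eq:z} holds, with additional error $P\iota_*$, whenever $p_{ij}\ge\omega^2/P$. For $t\le s_j^-$ we have $b_j\ge\omega^2/2$, so this is the case while $z_{ij}\ge1$. Then \eqref{eq:z} and (H4) keep $z_{ij}\ge c\ell$.

For \eqref{eq:a}, call $i\in S_j$ heavy if $w_{ij}^2$ exceeds a suitable threshold $P$. Heavy neurons have $1-p_{ij}\le\bar T^{-3}$. By \eqref{eq:h} and \eqref{eq:G}, they have $G_j(w_i)=\alpha_j+c_+\delta_j+O(\err)$. The other neurons of $S_j$ contribute at most $Pm^{-3/4}$ to $a_j$ and $\dot a_j$. This proves \eqref{eq:a}, and \eqref{eq:mu} follows because $\mu_j\ge m^{-2/5}$.

The part of $\Sy\check f$ of degree at least four has squared norm at most $c_+\iint(u^\top v)^4d\nu\,d\nu\le C\bb^2$. This gives \eqref{eq:loss}.

If $\omega<1$, the smallest $\mu_j$ has $\alpha_j=\bar\alpha$ and $\delta_j\ge0$. If $\omega=1$, then $M\ge r$ and $\bar\alpha=\gamma\le0$. This proves \eqref{eq:om}. Finally, if the index $l$ attains $\bb$, then $\alpha_l-\alpha_j\le c_2(a_j+b_j-\bb)$, which proves \eqref{eq:bal}.
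\end{proof}

\section{Initialization}
\begin{lemma}\label{lem:init}
With probability $1-o(1/r)$ the following hold.
\begin{enumerate}
\item The $S_j$ are disjoint, $|S_j|\le m^{1/4}$, and $\|\T_2(0)\|\le C(1/d+1/m)$. For all $i,j$,
\[
X_{ij}\le3\ell,\qquad|X_{i0}-1|\le C(\sqrt{\ell/d'}+\ell/d'),\qquad\big|\|w_i(0)\|^2-1\big|\le C\sqrt{\ell/d}.
\]
\item Let $0\le k,k'\le4$. Every row average $\frac1r\sum_jX_{ij}^k$ is within $r^{-1/3}$ of $\E X_{11}^k$. Every column average $\frac1m\sum_{i\in D}X_{il}^kX_{il'}^{k'}$ is within $\iota$ of $\E X_{1l}^kX_{1l'}^{k'}$.
\item Let $Y_{ij}=X'_{ij}$ or $Y_{ij}=X_{ij}'^2/\ell$. For all $I\subset[m]$ with $|I|\ge\ell$, all $u\in[0,1]^r$ and all $Z\ge\max(\ell,\sum_ju_j)$,
\[
\frac1{|I|}\sum_{i\in I}\Big|\sum_ju_j(Y_{ij}-\E Y_{ij})\Big|\le CZ\big(\sqrt{\ell/Z}+\sqrt{\ell/|I|}\big).
\]
\item $|J_A|\ge(1-2\ell^{-10})r$, and each $S_j$ has at least $\ell^9$ members with $\chi_i\le\theta_B$. For all $i$ and $0.4/\ell\le\theta\le\theta_B$,
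\[
|J(\theta)|\le Cre^{-N(\theta)}+C\ell,\qquad\sum_{j\in J(\theta)}\min(X_{ij},1)\ge cre^{-N(\theta)}-C\ell .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) consists of standard Gaussian, chi-square and Wishart tail bounds. In particular, $\Pr(X_{11}\ge\frac32\ell)=o(m^{-3/4})$, so two of the $S_j$ meet with probability at most $r^2m^{-1/2}$.

For rows in (b), apply Hoeffding's inequality after truncating at $3\ell$. For columns, apply Chebyshev's inequality to the sum over $[m]$. Removing the potential neurons changes the average by at most $Pm^{-3/4}$.

For (c), the $Y_{ij}$ are independent with bounded sub-exponential norm. Bernstein's inequality and a union bound give, for all $I\subset[m]$ and $J\subset[r]$,
\[
\Big|\sum_{I\times J}(Y_{ij}-\E Y_{ij})\Big|\le C\big(|I|\sqrt{\ell|J|}+|J|\sqrt{\ell|I|}+\ell|I|+\ell|J|\big).
\]
The right side is increasing in both sizes and concave in $|J|$. Split $I$ according to the sign of the inner sum in (c), write $u_j=\int_0^11\{u_j>s\}\,ds$, and apply Jensen's inequality.

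For (d), $\Pr(j\in J(\theta))=(1-N/m)^m\asymp e^{-N}$. The variables $\min(X_{ij},1)1\{j\in J(\theta)\}$ are independent over $j$, with mean at least $ce^{-N}$. Apply Chernoff bounds at the left endpoint and at the $O(\ell^{10})$ values of $\theta$ where $N$ is an integer at most $\ell^{10}+1$, and interpolate by monotonicity. The first two claims are also Chernoff bounds.
\end{proof}

\section{Stage 1: learn mean and subspace}
\subsection{Stage 1.1: the early phase}
\begin{lemma}\label{lem:early}
Suppose $t_0>0$. With probability $1-o(1/r)$, for all $t\le t_0$ and all $i$,
\[
\|w_i-A(e^{2c_2t}\Pi+\Pi^\perp)w_i(0)\|\le P\iota,\qquad|M_W-A^2|\le P\sqrt\iota,\qquad\|f_W-\E f_W\|=o(1).
\]
In particular, $\ddt\log A^2=4c_0(r-A^2)+O(1)$ and $1\le A^2\le r+C$.
\end{lemma}
\begin{proof}
Here $d>1/\iota$ and $t_0\le Cr$. Put $s(t)=e^{2c_2t}/\sqrt d\le\sqrt\iota$, $\hat w_i=w_i/A$ and $w_i^\circ=(e^{2c_2t}\Pi+\Pi^\perp)w_i(0)$. We work while
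\begin{equation}\label{eq:e1}
\|\hat w_i-w_i^\circ\|\le\sqrt\iota,\qquad\|\Pi\hat w_i\|\le3\sqrt r\,s\qquad\text{for all }i.
\end{equation}
Then $\|\hat w_i-w_i(0)\|\le P\sqrt\iota$. With Lemma~\ref{lem:init}(a), this gives the claims on $M_W$ and $A$, and $\|\T_2\|\le P\iota$. Also $\|f_W-\E f_W\|^2\le CM_W\|\T_2\|=o(1)$.

\emph{Population field.} We have
\[
F_i=2c_0(r-M_W)w_i+2c_2\Pi w_i+\sum_j\nabla H_{e_j}(w_i)-\nabla\Psi_{f_W-\E f_W}(w_i).
\]
The third term is $O(Ps^3)$. In the fourth, a unit mass at a unit vector $v$ contributes $O((\bar w_i^\top v)^2)w_i+O(|w_i^\top v|)v$. By Cauchy--Schwarz, the fourth term has norm at most $P\|\T_2\|$, and its projection by $\Pi$ has norm at most $P\|\T_2\|^{1/2}s$. Hence
\[
\ddt\hat w_i=2c_2\Pi\hat w_i+E_i+\zeta_i/A,\qquad\|E_i\|+\|\zeta_i\|\le P\iota,\qquad\|\Pi E_i\|\le P\sqrt\iota\,s .
\]
It suffices to prove
\begin{equation}\label{eq:e2}
\int_0^t\|\Pi\zeta_i\|/s\le P\sqrt\iota .
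\end{equation}
Indeed, integration then gives $\|\Pi(\hat w_i-w_i^\circ)\|\le P\sqrt\iota\,s$ and $\|\hat w_i-w_i^\circ\|\le P\iota$, which improve \eqref{eq:e1}. If $n\ge d^2m^2$, then $\eta_n\le P/(m\sqrt d)$, and \eqref{eq:e2} follows from Lemma~\ref{lem:sample}. So assume that $\sigma$ is smooth and $dm^2\le n\le d^2m^2$. Then $\log n\le Cr$.

\emph{Auxiliary flows.} Let $U=(U_i)$ solve $\dot U_i=\Pi^\perp(F_i+\zeta_i)(U)$ with $U_i(0)=\Pi^\perp w_i(0)$. Let $U^k$ solve the same equation with the term of the sample $x_k$ deleted. Write $\|W\|_\infty=\max_i\|w_i\|$. Call a configuration \emph{bounded} if all its neuron norms lie in $[\frac14,3\sqrt r]$. Call it \emph{incoherent} if also $|\bar U_i^\top x_k|\le\log n$ for all $i,k$. With probability $1-o(1/r)$, we have $|x_{kj}|\le\log n$ and $\|x_k\|\le\sqrt d+\log n$ for all $k,j$, and the following three facts hold.

(i) $|(\bar U_i^k)^\top x_k|\le\frac12\log n$ for all $i,k$, for as long as $U^k$ stays bounded and $t\le t_0$. Indeed, $U^k$ is independent of $x_k$, so Gaussian tails apply on a time grid of spacing $n^{-C}$.

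(ii) The function $\varrho_0=\max_i\|\Pi\zeta_i(U)\|\,1\{U\text{ incoherent}\}$ satisfies $\int_0^{t_0}\varrho_0^2\le P/(dm)$. To see this, note that flipping the sign of $\Pi x_k$ changes neither the label nor $U$. By the same symmetry, $\Pi F_i(U)=0$. Thus
\[
\Pi\zeta_i(U)=\frac{\|U_i\|}n\sum_k(f_*-f_U)(x_k)\,\sigma'(\bar U_i^\top x_k)\,\Pi x_k .
\]
Conditionally on the data up to these signs, this is a Rademacher sum. Its second moment is at most $P/n$ when $U$ is incoherent. Sum over $i$, integrate in time, and use Markov's inequality.

(iii) For all bounded $W'$ and all incoherent $U'$,
\[
\|\zeta_i(W')-\zeta_i(U')\|\le\iota\,(\|W'-U'\|_\infty+1/n).
\]
The difference is the centered empirical mean of
\[
(f_{U'}-f_{W'})\nabla\phi_{w_i'}+(f_*-f_{U'})(\nabla\phi_{w_i'}-\nabla\phi_{U_i'}).
\]
Clip $f_*-f_{U'}$ at level $Cr\log n$. This changes nothing on the sample and changes the expectation by at most $n^{-3}$. After clipping, each one-dimensional marginal has sub-exponential norm at most $P\|W'-U'\|_\infty$, because $\sigma'$ and $\sigma''$ are bounded. Apply Bernstein's inequality on an $n^{-C}$-net of bounded pairs and unit directions. The net has log-cardinality $O(md\log n)$, and $P\sqrt{md\log n/n}\le\iota/2$. The integrand is $\mathrm{poly}(n)$-Lipschitz in the parameters, so the bound extends from the net.

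\emph{Comparison.} In addition to \eqref{eq:e1}, work while
\begin{equation}\label{eq:e3}
\|W-U\|_\infty\le m^{1/12}s,\qquad\max_k\|U^k-U\|_\infty\le m^{1/12}\sqrt d/n .
\end{equation}
Then all these configurations are bounded, and $U$ is incoherent by (i). For $W'\in\{W,U^k\}$,
\[
F_i(W')-F_i(U)=\big[\nabla\Psi_{f_*-f_U}(w'_i)-\nabla\Psi_{f_*-f_U}(U_i)\big]-\nabla\Psi_{f_{W'}-f_U}(w_i').
\]
Since $\|W-U\|_\infty\le m^{-1/12}$, Lemma~\ref{lem:kernel} shows that on the segment from $U_i$ to $w_i'$,
\[
\nabla^2\Psi_{f_*-f_U}\preceq(\dot A/A+Pm^{-1/12})I+2c_2\Pi .
\]
We apply Lemma~\ref{lem:gron} twice, with $\xi=f_{W'}-f_U$.

For $W'=W$, take the weight $\omega=s$ and the forcing $\varrho=C(\iota m^{1/12}s+\varrho_0)$, as (ii) and (iii) allow. This gives $\|W-U\|_\infty\le Ps$.

For $W'=U^k$, the differences lie in the kernel of $\Pi$, so take the weight $1$. The deleted term has norm at most $P\sqrt d/n$ by (i). Hence $\|U^k-U\|_\infty\le P\sqrt d/n$.

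These bounds improve \eqref{eq:e3}. Finally, $\|\Pi\zeta_i(W)\|\le P\iota s+\varrho_0$ by (iii), and (ii) gives \eqref{eq:e2}.
\end{proof}

\subsection{Stage 1.2: learn the target subspace}
\begin{lemma}\label{lem:stage1}
On $[t_0,t_0+\ell^{11}]$ we have $a_j\le Pm^{-3/4}$. On this interval, all of $z_{il}/X_{il}$, $\lambda_i$ and $b_j/\bb$ equal $1+O(r^{-1/2})$, and
\begin{equation}\label{eq:logistic}
\ddt\log M=4c_0(r-M)+O(1).
\end{equation}
Also $T_1\le t_0+C\ell$, and $\mu_j(s)\le C\mu_j(t)$ for $s\le t\le T_1$. Finally, for each fixed $\eta>0$ there is $C_\eta$ such that $\bb\le\eta$ for $t\le\tau_2-C_\eta$ and $\bb\ge1-\eta$ at $t=\tau_2+C_\eta$.
\end{lemma}
\begin{proof}
At $t_0$ the three quantities equal $1+O(P\sqrt\iota)$. While all lead coordinates have $z_{ij}\le4\ell$, we have $a_j\le Pm^{-3/4}$. Then \eqref{eq:bal} and (H4) give $b_j\asymp\bb$. It follows that $B\ge cr\bb$, $\bb\le C$, $\err\le C/r$ and $p_{ij}\le\ell^2/r$. Integrating \eqref{eq:z}, \eqref{eq:bal} and the definition of $\lambda_i$ over time $\ell^{11}$ proves the first claims and keeps $z_{ij}<4\ell$. Summing \eqref{eq:b} and \eqref{eq:a} gives \eqref{eq:logistic}, so $M\le r+C$.

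If $d'=0$, then $\bb=(1+o(1))M/r$ and we are done. Otherwise let $x=\sum_jb_j/b_0$. Then
\[
\bb=(1+O(r^{-1/2}))\frac Mr\frac x{1+x},\qquad\ddt\log x=4c_2\Big(1-\bb+\frac{b_0}{d'}\Big)+O(r^{-1/2}).
\]
Up to $O(r^{-1/2})$, this rate lies between $4c_2/(1+x)$ and $4c_2$. Thus $\log x$ grows at rate at most $4c_2$, and $x+\log x$ grows at rate at least $4c_2$ while $x$ is bounded, up to the same error. Since $x(t_0)=(1+o(1))e^{4c_2t_0}r/d'$, the remaining claims follow.
\end{proof}

\section{Stage 2: learn target directions}
\subsection{The competitive system without balance}
Let $\beta=c_2/(c_2+c_+)$. For $T_1\le s\le t$ put
\[
\Gamma(s,t)=\exp\Big(4(1-\beta)\int_s^t\gamma_-\Big),\qquad\psi_t(s)=\Big(\Gamma(s,t)+\int_s^t\Gamma(s',t)\,ds'\Big)^{-1}.
\]
Put $\psi_t(s)=1$ for $s\ge t$. Then $\psi_t$ is continuous and nondecreasing, and $\psi_t(s)\le1/(1+(t-s)_+)$.

\begin{lemma}\label{lem:lv}
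For $T_1\le s\le t$ the following hold.
\begin{enumerate}
\item $\int_{T_1}^t(\gamma^2+R_2+\sum_jq_j\delta_j^2)\le Cr$.
\item $\int_{T_1}^t(\gamma_++\bd_-)\le C$ and $\int_s^t\gamma_-\le C+\frac Cr\int_s^tB$.
\item $\mu_j\asymp1$, $\ b_0/d'\le C\min_jb_j$, $\ b_0(t)\le Cr/(1+t-T_1)$, and \eqref{eq:logistic} holds.
\item $s_j^-\le s_j\le s_j^-+C\ell$, $\ b_j(t)\asymp\psi_t(s_j)$, and $q_j\ge c$ after $s_j$.
\end{enumerate}
In particular, $\lambda_i\le C$ for all $i$.
\end{lemma}
\begin{proof}
(a) We use a regularized form of Volterra's Lyapunov function \cite{HS}. Fix $0<\epsilon\le\frac14$ with $c_+\epsilon^2\le c_2/2$. Let
\[
\Phi=M-\sum_j\log(a_j+\epsilon b_j),\qquad q_j'=\frac{a_j}{a_j+\epsilon b_j}\ge q_j .
\]
Then $\Phi\ge r$ and $\Phi(T_1)\le Cr$. Using $\sum_j\rho_j-b_0=\gamma/c_0$ and $q_j'-a_j=q'_j((1-\epsilon)\delta_j+\epsilon\rho_j)$, we get
\begin{align*}
\tfrac14\dot\Phi&=-\gamma^2/c_0-c_2R_2-c_+\sum_jq_j'\delta_j\big((1-\epsilon)\delta_j+\epsilon\rho_j\big)+O(r\,\err)\\
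&\le-\gamma^2/c_0-\tfrac{c_2}2R_2-\tfrac{c_+}2\sum_jq_j'\delta_j^2+Cr\,\err .
\end{align*}
With (H4), this proves (a) and $\Phi\le Cr$. Hence $|\sum_j\log\mu_j|\le Cr$, and $M\ge cr$ by Jensen's inequality.

(b) If $M<r$, then $\sum_j\rho_j\ge0$, so
\[
\tfrac14\dot M=M\gamma+c_2\Big(\sum_j\rho_j-R_2\Big)+c_+\sum_ja_j\delta_j+O(r\,\err)\ge M\big(\gamma-c_+\bd_--CR_2/r-C\,\err\big).
\]
Integrating the derivative of $\log\min(M,r)$ gives $\int\gamma_+\le C+c_+\int\bd_-$. By \eqref{eq:a},
\[
\tfrac14\ddt\log(1+\bd_-)\le\gamma_+-(c_2+c_+)\bd_-+C\,\err,
\]
so $(c_2+c_+)\int\bd_-\le C+\int\gamma_+$. Since $c_2>0$, both integrals are bounded. Next, summing \eqref{eq:mu} and integrating gives
\begin{equation}\label{eq:sumlog}
\Big(r+\frac{c_2}{c_0}\Big)\int_s^t\gamma=-\int_s^t\Big(c_2b_0+c_+\sum_jq_j\delta_j\Big)+O(r).
\end{equation}
The second claim follows because $\sum_j|\delta_j|\le B+\gamma/c_0+2r\bd_-$.

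(c) By \eqref{eq:mu}, $\frac14\ddt\log\mu_j\le\gamma_++c_2(1-\mu_j)+c_++C\,\err$, so $\mu_j\le C$. Substitute $b_0=\sum_j\rho_j-\gamma/c_0$ in \eqref{eq:sumlog} and use (a) with Cauchy--Schwarz. This gives $\int_s^t\gamma_-\le C+C\sqrt{t-s}$. On an interval where $\mu_j\le\frac12$, we have $\frac14\ddt\log\mu_j\ge c_2/2-\gamma_--C\,\err$. The integral of the right side is at least $-C$, so $\mu_j\ge c$.

The second claim follows from
\[
\tfrac14\ddt\log\frac{b_0}{d'b_j}\le c_2\big(\bd_-+b_j-b_0/d'\big)+C\,\err .
\]
Now all growth rates equal $4\gamma+O(1)$, which gives \eqref{eq:logistic}. By \eqref{eq:b} and \eqref{eq:sumlog}, $b_0(t)\le Cb_0(s)\exp(-\frac cr\int_s^tb_0)$. Integrating over $s\in[T_1,t]$ gives $(t-T_1)b_0(t)\le Cr$.

(d) By Lemma~\ref{lem:stage1} and (c), $T_1<s_j^-\le s_j$. Before $s_j$ we have $b_j\ge\mu_j/2\ge c$. While $a_j\ge m^{-2/3}$, we have $\frac14\ddt\log(a_j/b_j)=c_+\delta_j+O(\err)$. By (b), this ratio can fall by at most a constant factor. Hence $a_j\ge cm^{-1/2}$ after $s_j^-$, and $a_j\asymp1$ after $s_j$. For $t\ge s_j^-$, the term $\delta_j$ cancels in the equation for $x_j=b_ja_j^{-\beta}$:
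\[
\tfrac14\ddt\log x_j=(1-\beta)(\gamma-c_2b_j)+O(\err).
\]
On $[s_j^-,s_j]$ we have $c\le x_j\le Cm$ and $b_j\ge c$, so this interval has length at most $C\ell$. After $s_j$,
\[
\ddt x_j^{-1}=\big(4(1-\beta)\gamma_-+O(\gamma_++\err)\big)x_j^{-1}+4(1-\beta)c_2a_j^\beta .
\]
Solving this linear equation gives $b_j\asymp x_j\asymp\psi_t(s_j)$.
\end{proof}

\subsection{The dense mass stays spread out}
\begin{lemma}\label{lem:res}
Put $R=r^{1/10}$.
\begin{enumerate}
\item On $[t_0,T_2]$, we have $B\ge cr\bb$ and $\dot\theta+\err\le C/r$. Also $b_j=(1-O(r^{-1/2}))\bb$ if $t\le s_j^-$, and this includes every $j\in J_A$.
\item On $[T_2,T_3]$, we have $\bb\asymp1$ and $b_0\le C\ell$. If moreover $B(t)\le R$, then $t-R\ge T_2$, $B(t-R)\le CR^2$, and
\begin{equation}\label{eq:res}
B(t)\ge\frac{c\log^2r}{\theta(t)-\theta(t-R)} .
\end{equation}
\item At all times, $B\ge\ell^{3.9}\bb$ and $B\ge1/P$. Moreover, $\int_{T_2}^t\err\le C\ell^{-2}\log\ell$ and $\int_{t_0}^t\err\le C/\ell$.
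\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (H5), $a_j\le Pm^{-3/4}$ for $j\in J_A$. So \eqref{eq:bal} and (H4) give $b_j\asymp\bb$ for these $j$, and the first bounds follow. Then \eqref{eq:bal} is a contraction with forcing $O(1/r)$ after $T_1$. Together with Lemma~\ref{lem:stage1}, this gives the bound on $b_j$.

(b) Some direction is not yet learned, so $\bb\asymp1$. By (a), $T_2-T_1\ge cr/\ell$, so $b_0\le C\ell$. With (H3) this gives $B\asymp\sum_jb_j$.

Let $u_0\le R$ be maximal such that $t-u_0\ge T_2$ and $\int_{t-u_0}^tB\le r$. For $u\le u_0$, Lemma~\ref{lem:lv}(b) gives $\Gamma(t-u,t)\le C$. By Lemma~\ref{lem:lv}(d), $1/b_j(t)\le C(1/b_j(t-u)+u)$. Since $b_j\le C$, this implies
\begin{equation}\label{eq:back}
b_j(t-u)\le Cb_j(t)+C\,1\{ub_j(t)\ge c\}.
\end{equation}
Thus $B(t-u)\le C(1+u)B(t)\le CR^2$. As $CR^3<r$ and $B(T_2)\ge cr$, we get $u_0=R$. Integrating \eqref{eq:back} against $u^{-2}$ gives $\int_1^RB(t-u)u^{-2}du\le CB(t)$. By Cauchy--Schwarz,
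\[
\log^2R\le\int_1^R\frac{du}{B(t-u)}\int_1^R\frac{B(t-u)}{u^2}\,du\le C\big(\theta(t)-\theta(t-R)\big)B(t).
\]

(c) Up to $T_3$ we have $\err\le C\dot\theta+\bar T^{-2}$. So (H6) and \eqref{eq:N} give the integral bounds up to $T_3$. With (b), they also give $\sum_jb_j\ge\ell^{3.95}$ on $[T_2,T_3]$.

For $t\ge T_3$, the definition of $\psi$ gives $\psi_{T_3}(s_j)\psi_t(T_3)\le\psi_t(s_j)\le\psi_t(T_3)$. Hence $B(t)/\bb(t)\ge c\sum_jb_j(T_3)\ge\ell^{3.9}$. Also $\bb+B/r\le C/(1+t-T_3)$. Therefore $\int_{T_3}^t(\bb+\gamma_-)\le C\log r$, and $B\ge c\psi_t(T_3)\ge1/P$. Finally,
\[
\bd\le\bb+\bd_-+(\bar\alpha-\gamma)/c_2,
\]
and $\int_{T_3}^t\bar\alpha\le C$ by \eqref{eq:om}. So $\int_{T_3}^t\err\le C\ell^{-3.9}\log r+1/\bar T\le\ell^{-2}$.
\end{proof}

\begin{lemma}[Non-lead coordinates]\label{lem:nonlead}
On $[t_0,T_2]$, $Q_i\ge(1-o(1))B$ for all $i$. At all times, $\err':=\bd\bb/\min_iQ_i$ satisfies $\int_{t_0}^t\err'\le C/\ell$. Moreover, $z_{i0}=X_{i0}(1+O(1/\ell))$, and for $j\ne j(i)$,
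\begin{equation}\label{eq:zX}
1-o(1)\le\frac{z_{ij}}{X_{ij}}\le4+o(1),\qquad\frac{z_{ij}}{X_{ij}}=1+O\Big(\frac{1+X_{ij}}\ell\Big).
\end{equation}
\end{lemma}
\begin{proof}
The lower bound and the claim on $z_{i0}$ follow from \eqref{eq:z}, \eqref{eq:pmax}, $\int\bd_-\le C$ and $\int\err\le C/\ell$. Summing the lower bound over $J_A\cup\{0\}$ gives the bound on $Q_i$, by Lemmas~\ref{lem:res}(a) and \ref{lem:init}. Hence $\err'\le2\,\err$ before $T_2$. After $T_2$, (H3) gives $\err'\le\ell^{1/4}\err$, whose integral is $o(1/\ell)$. The second bound in \eqref{eq:zX} now follows from \eqref{eq:z} and (H2).

Before $T_2$, we have $\ddt z_{ij}^{-1}\ge-(1+o(1))\dot\theta-C\,\err/z_{ij}$, since $\delta_j\le1$. After $T_2$, the same holds with $C\,\err'$ in place of $\dot\theta$. As $X_{ij}<\frac32\ell$,
\[
\frac1{z_{ij}}\ge\frac{1-o(1)}{X_{ij}}-\frac{1+o(1)}{2\ell}\ge\frac{1-o(1)}{4X_{ij}}.\qedhere
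\]
\end{proof}

\subsection{Stage 2.1: the plateau}
\begin{lemma}\label{lem:plateau}
On $[t_0+\ell^{11},T_2]$, $\dot\theta=\frac{8c_4}r(1+O(\ell^{-10}))$. Hypothesis (H5) holds strictly. If $s_j^-\ge T_2$ and $i\in S_j$, then
\begin{equation}\label{eq:T2}
1/z_{ij}(T_2)=(1+O(1/\ell))\,(\chi_i-\theta(T_2))_++O(\ell^{-3}).
\end{equation}
\end{lemma}
\begin{proof}
Work on $[t_0+\ell^{11},T_2]$, and call $j$ \emph{fresh} if $t\le s_j^-$. By Lemma~\ref{lem:lv}(c), $b_0\le Cr\ell^{-11}$ and $M=r+O(1)$. The directions outside $J_A$ carry mass $O(r\ell^{-10})$. With Lemma~\ref{lem:res}(a), this shows that $B/r$, $\bb$ and all fresh $b_j$ equal $1+O(\ell^{-10})$. This gives the formula for $\dot\theta$, so the interval has length $O(r/\ell)$.

Consider a neuron $i$ that is dense, or whose lead coordinate is fresh and has so far satisfied $z_{i,j(i)}\le\ell^3$. By \eqref{eq:zX} and the row averages, $Q_i=r(1+O(1/\ell))$ and $\sum_jp_{ij}^2\le C/r$. Hence $\lambda_i=1+O(1/\ell)$, and
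\begin{equation}\label{eq:rp}
rp_{ij}=b_jX_{ij}\Big(1+O\Big(\frac{1+X_{ij}}\ell\Big)\Big)+O(r\iota_*)\qquad(j\ne j(i)).
\end{equation}
The indices outside $J_A$, including $0$, carry a total share $\sum p_{il}=O(\ell^{-9})$.

We now evaluate \eqref{eq:G} for fresh $j$ with error $O(1/(\ell r))$.
\begin{itemize}
\item We have $\delta_jh(p_{ij})=2c_4p_{ij}$ to this accuracy, since $p_{ij}\le C\ell^3/r$.
\item By \eqref{eq:rp} and the row averages, $\sum_k\delta_k\hh(p_{ik})=3c_4/r$ to this accuracy.
\item By \eqref{eq:rp} and the column averages, $\Sigma_{kk'}=(1+O(1/\ell))/r$ for distinct fresh $k,k'$. All other entries are $O(1/r)$. The quartic part of $V(w)$ is $c_4\|w\|^{-2}$ times \eqref{eq:four} at $x=w$. Its derivative in $y_j$ at $u_i$ is therefore $(6-3)c_4/r$ to this accuracy.
\item Under the group average, each dense $\bar v_i$ is sub-Gaussian with variance proxy $C\ell/r$. So $\int(x^\top v)^6d\nu\le C\ell^3/r^2$ for unit $x$. By Lemma~\ref{lem:kernel}, the rest of $V$ is negligible.
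\end{itemize}
Thus
\[
G_j(u_i)=\alpha_j+\frac{2c_4}r\big(rp_{ij}-3+O(1/\ell)\big).
\]
Put $\hat z_{ij}=\lambda_iz_{ij}=y_j(v_i)/b_j$. Since $\E X_{11}(X_{11}-3)=0$, the average of $rp_{ij}-3$ with weights $\hat z_{ij}$ is $O(1/\ell)$. This holds both over $i\in D$ and over $j\in J_A\setminus\{j(i)\}$. The first average gives $\frac14\ddt\log b_j=\alpha_j+O(1/(\ell r))$, and so
\[
\ddt\log\hat z_{ij}=\frac{8c_4}r\big(rp_{ij}-3+O(1/\ell)\big).
\]
The second average then shows that $\sum_{j\in J_A\setminus\{j(i)\}}\hat z_{ij}$ has logarithmic derivative $O(1/(\ell r))$. By Lemma~\ref{lem:stage1} this sum starts at $r(1+O(\ell^{-9}))$, so it stays equal to $r(1+O(\ell^{-2}))$. The same is then true of $\|v_i\|^2$.

For the lead coordinate this gives $rp_{ij}=\hat z_{ij}(1+O(\ell^{-2}))$. Since $\hat z_{ij}\ge c\ell$ and $\chi'(z)=-1/(z(z-3))$, we obtain $\ddt\chi(\hat z_{ij})=-(1+O(\ell^{-2}))\dot\theta$. With Lemma~\ref{lem:stage1},
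\[
\chi(\hat z_{ij})=\chi_i-\theta+O(\ell^{-3}),\qquad\text{while}\qquad\chi(\hat z_{ij})=(1+O(1/\ell))/z_{ij}.
\]
If $j\in J_A$, then $\chi_i-\theta\ge\ell^{-2}$, so $z_{ij}\le C\ell^2$. This improves (H5). If $z_{ij}$ stays below $\ell^3$ until $T_2$, we obtain \eqref{eq:T2}. Otherwise $\chi_i\le\theta(T_2)+C\ell^{-3}$, and $z_{ij}(T_2)\ge c\ell^3$ by \eqref{eq:z}. Then both sides of \eqref{eq:T2} are $O(\ell^{-3})$.
\end{proof}

\subsection{Stage 2.2: the order of the cascade}
\begin{lemma}\label{lem:order}
Hypothesis (H6) holds strictly, and $Q_i\ge c\ell^{-1/10}B$ for all $i$ and $t\ge T_2$.
\end{lemma}
\begin{proof}
\emph{Step 1: most clocks agree.} Let $|I|=\lceil\ell^3\rceil$. By Lemma~\ref{lem:nonlead},
\[
|Q_i-Q_i^\circ|\le\frac C\ell\Big(Q_i^\circ+\sum_jb_jX_{ij}'^2\Big).
\]
So \eqref{eq:Qavg} and Lemma~\ref{lem:init}(c) bound the average of $|Q_i/B-1|$ over $I$ by $C/\ell$. By (H3),
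\[
|\dot\theta_i/\dot\theta-1|=|B/Q_i-1|\le4|Q_i/B-1|+\ell^{1/4}1\{Q_i<B/4\},
\]
and at most $C\ell$ of the indicators are nonzero. The average of the left side over $I$ is therefore at most $C/\ell$. Integrate this using (H6). It follows that all but at most $\ell^3$ neurons satisfy
\[
\int_{T_2}^{T_3\wedge t_*}|\dot\theta_i-\dot\theta|\le C\ell^{-3}\log\ell .
\]
Call these neurons \emph{regular}. Let $\Xi$ be the set of $j$ for which $S_j$ contains an irregular neuron, so $|\Xi|\le\ell^3$.

\emph{Step 2: two-sided control of $\U(t)$.} For $t\in[T_2,T_3]$ put
\[
\pi=C\ell^{-3}\log\ell+C\ell\sup_{[T_2,t]}\dot\theta,
\]
with $C$ large. By Lemma~\ref{lem:res}(c), $\pi\le\ell^{-2.8}$.

Let $i\in S_j$ be regular, and first suppose $t\le s_j^-$. By \eqref{eq:h}, \eqref{eq:z} and \eqref{eq:pmax},
\[
\ddt\log(\lambda_iz_{ij})\ge c\,p_{ij}-C\ell\,\err'-C\,\err .
\]
Since $\lambda_iz_{ij}=w_{ij}^2/b_j\le Cm$ at time $t$, we get $\int_{t_0}^tp_{ij}\le C\ell$. Next, \eqref{eq:bal} and Lemma~\ref{lem:res}(c) give $b_j=(1+O(1/\ell))\bb$. So \eqref{eq:z} and \eqref{eq:p} yield
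\[
\ddt z_{ij}^{-1}=-\big(1+O(p_{ij}+1/\ell)\big)\dot\theta_i+O(\err)\,z_{ij}^{-1}.
\]
Integrate, using regularity and \eqref{eq:T2}. The result is
\begin{equation}\label{eq:clock}
\Big|\,z_{ij}^{-1}(t)-(1+O(1/\ell))(\chi_i-\theta(T_2))_++\theta(t)-\theta(T_2)\Big|\le\pi/4 .
\end{equation}
Recall that $\theta(t)-\theta(T_2)\le C\ell^{-2}\log\ell$. We draw two conclusions, valid for all $t\in[T_2,T_3]$.
\begin{enumerate}[label=(\roman*)]
\item If $t\le s_j$ and $i\in S_j$ is regular, then $\theta(t)\le\max(\chi_i,\theta(T_2))+\pi$. Indeed, apply \eqref{eq:clock} with $z_{ij}^{-1}>0$ at time $t\wedge s_j^-$, and use $s_j-s_j^-\le C\ell$. If $s_j^-<T_2$, the last bound alone suffices.
\item If $j\in J_A\setminus\Xi$ and $s_j\le t$, then $\theta(t)\ge\min_{i\in S_j}\chi_i-\pi$. Indeed, at time $s_j^-$ some $i\in S_j$ has $w_{ij}^2\ge m^{1/4}$, and hence $z_{ij}\ge cm^{1/4}$. Apply \eqref{eq:clock} to this neuron.
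\end{enumerate}
By Lemma~\ref{lem:init}(d), each $S_j$ has a regular member with $\chi_i\le\theta_B$. So (i) gives $\theta(t)\le\theta_B+\pi$ for $t\le T_3$, which improves (H6).

If $\theta(t)\ge\theta_C$, then (i) gives $\U(t)\subset J(\theta_C-2\pi)\cup\Xi$. Since $N(\theta_C-2\pi)\ge\log r$, we get $|\U(t)|\le C\ell^3$. Now let $\theta(t)\le\theta_C$ and put $\theta'=\max(\theta(t),\theta_A)$. By (ii), $J(\theta'+\pi)\setminus\Xi\subset\U(t)$. If $\theta(t)\ge\theta_A$, then (i) gives $\U(t)\subset J(\theta'-2\pi)\cup\Xi$. So Lemma~\ref{lem:init}(d) gives, for every $i$,
\begin{equation}\label{eq:sand}
cre^{-N(\theta'+\pi)}-C\ell^3\le\sum_{j\in\U(t)}\min(X_{ij},1)\le|\U(t)|\le Cre^{-N(\theta'-2\pi)}+C\ell^3 .
\end{equation}
The last inequality is trivial when $\theta(t)<\theta_A$.

\emph{Step 3: a better bound on $\pi$.} Suppose $\theta(t)\le\theta_C$ and $B(t)\le R$. By Lemma~\ref{lem:res}(b), $|\U(t-R)|\le CB(t-R)\le Cr^{1/5}$. Then \eqref{eq:sand} at time $t-R$ forces $N(\theta(t-R)+\ell^{-2.8})\ge\frac12\log r$. Since $N(\theta(t))\le2\log r$, \eqref{eq:N} gives $\theta(t)-\theta(t-R)\le C\ell^{-2}$. By \eqref{eq:res}, $B(t)\ge c\ell^2\log^2r$.

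Recall that $\ell\le K\log r$. For large $r$ we therefore have $\dot\theta\le\ell^{-4}\log\ell$ at all times in $[T_2,T_3]$ with $\theta\le\theta_C$. At these times $\pi\le C\ell^{-3}\log\ell$, with $C$ independent of $K$. By \eqref{eq:N},
\[
N(\theta'+\pi)-N(\theta'-2\pi)\le C\pi\ell^2\log r\le\frac C{K_0}\log\ell\le\frac1{10}\log\ell .
\]
Hence \eqref{eq:sand} gives
\begin{equation}\label{eq:level}
\sum_{j\in\U(t)}\min(X_{ij},1)\ge c\ell^{-1/10}|\U(t)|-C\ell^3\qquad\text{for all }i.
\end{equation}
This holds at every time. It is trivial when $|\U(t)|\le C\ell^3$, and before $T_2$ it follows from $\U(t)\supset J_A$.

\emph{Step 4: from sets to weights.} Fix $t\ge T_2$. Since $\psi_t$ is nondecreasing, each nonempty level set $\{j:\psi_t(s_j)>u\}$ equals $\U(s)$ for some $s\le t$. Integrate \eqref{eq:level} over $0<u<\max_j\psi_t(s_j)$, and use Lemma~\ref{lem:lv}(d) and (H2). This gives
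\[
\sum_{j\ne j(i)}b_jz_{ij}\ge c\ell^{-1/10}\sum_jb_j-C\ell^3\bb .
\]
Also $b_0z_{i0}\ge b_0/4-C\ell\bb$ by Lemma~\ref{lem:init}(a). Since $B\ge\ell^{7/2}\bb$, the claim follows.
\end{proof}

\section{Stage 3: local convergence}
\begin{lemma}\label{lem:local}
There is $C_1>0$ such that, for large $r$, $\Ls(W)\le r^{-C_1}$ implies $\G\ge c\Ls(W)/\sqrt r$.
\end{lemma}
\begin{proof}
For $\sigma=|\cdot|$ we use the gradient lower bound of Zhou, Ge and Jin \cite[Section 3.1]{ZGJ}. It concerns the student $\sum_i\|w_i\||w_i^\top x|$ with $m\ge r$, and a teacher with $r$ unit neurons at pairwise angles at least $\Delta$. It states that $\|\nabla_W\Ls\|_F\ge c\Ls/\sqrt r$ whenever $\Ls\le\mathrm{poly}(\Delta,1/r)$. Apply it to the weights $w_i/\sqrt m$ with $\Delta=\pi/2$.

For smooth $\sigma$ we follow their idea of moving each cluster of neurons toward its teacher, but we estimate the remainder by the trapezoid rule. In this proof let
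\[
g=f_*-f_W,\qquad\varepsilon=\|g\|\le r^{-7},\qquad\nu=\tfrac1m\textstyle\sum_i\|w_i\|^2\delta_{\bar w_i}.
\]
Then $\G^2=\int\|\nabla\Psi_g\|^2d\nu$. Let $O_j$ be the cap $\|v-e_j\|\le1/r$. Since $\sigma$ is even, we may assume $\nu(-O_j)=0$.

By \eqref{eq:herm}, $\T_0,\T_2,\T_4$ are within $C\varepsilon$ of their targets. So the spreads
\[
\varsigma_j=\int v_j^2(1-v_j^2)\,d\nu=(\T_2)_{jj}-(\T_4)_{jjjj}
\]
satisfy $\sum_j\varsigma_j^2\le C\varepsilon^2$. Moreover, $\int_{O_j}\|v-e_j\|^2d\nu\le C\varsigma_j$ and $\int_{O_j^c}v_j^2\,d\nu\le Cr^2\varepsilon$. Since $\int v_j^3v\,d\nu=e_j+O(\varepsilon)$, we get $\nu(O_j)=1+O(r^2\varepsilon)$. We also get $\|\int(e_j-v)\,d\nu_j\|\le Cr^2\varepsilon$, where $\nu_j$ is the normalized restriction of $\nu$ to $O_j$.

Define the trapezoid remainder
\[
Z_j=\int\Big(\phi_{e_j}-\phi_v-\tfrac12(D\phi_v+D\phi_{e_j})[e_j-v]\Big)d\nu_j(v)\in L^2 .
\]
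The norm of the integrand depends only on $\|v-e_j\|$. By dominated convergence it is $o(\|v-e_j\|^2)$, so $\|Z_j\|\le o(1)\varsigma_j$. For $j\ne k$, the kernel \eqref{eq:herm} has bounded directional derivatives of order six near $(e_j,e_k)$. The trapezoid error in each variable is cubic, so $|\langle Z_j,Z_k\rangle|\le Cr^{-2}\varsigma_j\varsigma_k$. Hence $\|\sum_jZ_j\|=o(\varepsilon)$. Now
\begin{align*}
\varepsilon^2=\sum_j\Psi_g(e_j)-\int\Psi_g\,d\nu={}&\sum_j\int\Big(\Psi_g(v)+\tfrac12\nabla\Psi_g(v)^\top(e_j-v)\Big)d\nu_j-\int\Psi_g\,d\nu\\
&+\tfrac12\sum_j\nabla\Psi_g(e_j)^\top\!\int(e_j-v)\,d\nu_j+\Big\langle g,\sum_jZ_j\Big\rangle .
\end{align*}
Since $2\Psi_g(v)=v^\top\nabla\Psi_g(v)$, the first line on the right is at most $C\sqrt r\,\G$. Since $\|\nabla^2\Psi_g\|\le C\varepsilon$, averaging over $\nu_j$ gives $\|\nabla\Psi_g(e_j)\|\le C\G+C\varepsilon^{3/2}$. So the second line is at most $Cr^3\varepsilon(\G+\varepsilon^{3/2})+o(\varepsilon^2)\le\G+o(\varepsilon^2)$. Therefore $\varepsilon^2\le C\sqrt r\,\G$.
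\end{proof}

\section{Coupling the symmetrized network with the finite-width network}
Let $\mathcal A$ consist of the pairs $(A',a')$ of the following form. The number $A'$ lies in $\iota\mathbb Z\cap[\frac12,2\sqrt r]$. The function $a':[t_0,T]\to[0,3r]^r$ is piecewise linear, with knots spaced $\iota r^{-3}$ apart and knot values in $\iota\mathbb Z^r$.

\begin{lemma}\label{lem:net}
On the events of Lemmas~\ref{lem:early} and \ref{lem:sample}, some element of $\mathcal A$ is within $2\iota$ of $(A(t_0),a)$. With probability $1-o(1/r)$, every element of $\mathcal A$ gives a reference with $\|\check f-\Sy\check f\|\le P\iota$, for as long as $\max_{i\in D}\|v_i\|\le r$ and $t\le T$.
\end{lemma}
\begin{proof}
The first claim holds because $M_W\le2r$ implies $|\dot a_j|\le Cr^2$. Note that $\log|\mathcal A|\le P/\iota$.

Fix an element of $\mathcal A$ and condition on all $X_{il}$, following the orbit argument of \cite{ZXDF}. The dense reference flow is equivariant, and $\Sy\check f$ depends only on the orbits. So $v_i(t)=g_iv_i^\circ(t)$, with $v_i^\circ$ deterministic and $g_i$ independent Haar elements of the group. Thus $\check f-\Sy\check f$ is $1/m$ times a sum of independent centered elements of $L^2$, each of norm at most $Cr^2$. By McDiarmid's inequality, its norm exceeds $Cr^2\sqrt{u/m}$ with probability at most $e^{-u}$, for $u\ge1$.

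The function $\check f-\Sy\check f$ is $P$-Lipschitz in time. Take $u=P/\iota$ and a union bound over $\mathcal A$ and a time grid of spacing $\iota$. Since $(\iota m)^{-1/2}=\iota$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:coup}
We have $\omega^2\ge c\iota$, $\ \|\xi\|\le Pm^{-1/6}\omega$, and $\|w_i-v_i\|\le Pm^{-1/6}\|v_i\|$ for all $i$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:stage1} and \ref{lem:lv}(c) give $\mu_j(s)\le C\mu_j(t)$ for all $s\le t$. Since $\mu_j(t_0)\ge c\iota$, the first claim follows.

Let $\Delta_i=w_i-v_i$ and $f_{\rm ref}=\frac1m\sum_i\phi_{v_i}$. Then
\begin{equation}\label{eq:xi0}
\|\xi-(f_W-f_{\rm ref})\|\le\|\check f-\Sy\check f\|+Cr\iota+\frac1m\sum_j\sum_{i\in S_j}\|\phi_{v_i}-\phi_{w_{ij}e_j}\|\le P\iota .
\end{equation}
Indeed, each summand in the last sum is at most $P\|v_i\|$, so Cauchy--Schwarz bounds that term by $Pm^{-3/8}$.

Put $\Lambda=2\bar\alpha+C(\bd_-+\ell\,\err'+\err)$. By \eqref{eq:om} and Lemmas~\ref{lem:lv}--\ref{lem:nonlead}, $\exp\int_s^t\Lambda\le C\omega(t)/\omega(s)$. For a dense neuron,
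\[
\dot\Delta_i=\nabla\Psi(w_i)-\nabla\Psi(v_i)-\nabla\Psi_\xi(w_i)+\zeta_i .
\]
Lemma~\ref{lem:kernel} gives $\|\nabla^2\sum_j\delta_jH_{e_j}(w)\|\le C\bd\max_j\bar w_j^2$. So \eqref{eq:Psi} and \eqref{eq:pmax} give $\nabla^2\Psi\preceq\Lambda I$ on the segment from $v_i$ to $w_i$.

For a potential neuron, the lead coordinate of $\Delta_i$ vanishes. Its other coordinates obey $\dot\Delta_i=2G(w_i)\Delta_i-\nabla\Psi_\xi(w_i)+\zeta_i$. By \eqref{eq:G}, for $l\ne j(i)$,
\begin{equation}\label{eq:Gpot}
2G_l(w_i)\le2\bar\alpha+C(\ell\,\err'+\err)+\tfrac12\ddt\log\lambda_i\le\Lambda .
\end{equation}
Thus Lemma~\ref{lem:gron} applies with $\varrho=P\iota$ and $\mathcal E\le P\sqrt\iota=Pm^{-1/6}$. It gives the bound on $\xi$. Dense neurons have $\lambda_i\asymp1$, by \eqref{eq:pmax} and Lemma~\ref{lem:nonlead}. So they have $1/P\le\|v_i\|\le P$, and the same lemma gives the bound on their $\Delta_i$.

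It remains to treat $i\in S_j$. Put $Y=\|v_i\|^2/\lambda_i=Q_i+b_jz_{ij}$. We claim that $Y(s)\le PY(t)$ for $s\le t$. We know that $1/P\le Q_i\le C\ell r$. Whenever $b_jz_{ij}\ge r^2$, we have $p_{ij}=1-o(1)$, and so $h(p_{ij})\ge c_+$. At such times \eqref{eq:b}, \eqref{eq:mu} and \eqref{eq:z} give
\[
\ddt\log(b_jz_{ij})\ge\ddt\log\mu_j-C(\bd_-+\err).
\]
So above the level $r^2$, the quantity $b_jz_{ij}$ can fall by at most a constant factor. This proves the claim. By the first inequality in \eqref{eq:Gpot},
\[
\ddt\frac{\|\Delta_i\|}{\sqrt{\lambda_i}}\le\Lambda\frac{\|\Delta_i\|}{\sqrt{\lambda_i}}+Pm^{-1/6}\omega\sqrt Y .
\]
Gr\"onwall's inequality now gives $\|\Delta_i\|\le Pm^{-1/6}\sqrt{\lambda_iY}=Pm^{-1/6}\|v_i\|$.
\end{proof}

\section{Technical lemmas}
\begin{lemma}\label{lem:kernel}
We have $\|D\phi_w[x]\|\le C\|w\|\|x\|$. If $\|w-v\|\le\|w\|/2$, then
\[
\|\phi_w-\phi_v-D\phi_w[w-v]\|\le C\|w\|^{1/2}\|w-v\|^{3/2}.
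\]
For a unit vector $v$ let $H_v^{q}(w)=\|w\|^2\sum_{k\ge q}c_k(\bar w^\top v)^k$, and let $H_v=H_v^4$. For $q\in\{4,6\}$, unit $x$ and $s=\bar w^\top v$,
\[
|x^\top\nabla^2H_v^q(w)\,x|\le Cs^{q-2}\big(s^2+(x^\top v)^2\big).
\]
\end{lemma}
\begin{proof}
At an input $z$, with $u=\bar w^\top z$, we have $\nabla\phi_w(z)=\|w\|[(2\sigma(u)-u\sigma'(u))\bar w+\sigma'(u)z]$. This gives the first bound. For smooth $\sigma$, the second directional derivatives are bounded in $L^2$. For $|\cdot|$, there is an additional remainder of size at most $C\|w\||(w-v)^\top z|$. It is supported on a planar wedge of angle $O(\|w-v\|/\|w\|)$. This gives the second bound.

For the third, put $e=x^\top(v-s\bar w)$. As computed in \cite{ZXDF}, the second derivative of $\|w\|^2s^k$ along $x$ is
\[
(2-k)s^k+ks^{k-2}\big((x^\top v)^2+(k-2)e^2\big).
\]
We have $ks^{k-q}e^2\le C(s^2+(x^\top v)^2)$. For $|s|\le\frac12$ this follows from $e^2\le2s^2+2(x^\top v)^2$, and for $|s|>\frac12$ it follows from $e^2\le1-s^2$. Now sum over $k$, using $\sum kc_k<\infty$.
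\end{proof}

\begin{lemma}\label{lem:sample}
Let $\eta_n=Cr\sqrt{d\log n/n}$, so that $\eta_n\le P/m$. With probability at least $1-1/n$, for all $t\ge0$ we have $M_W\le2r$, $w_i\ne0$ and $\|\zeta_i\|\le\eta_n\|w_i\|$.
\end{lemma}
\begin{proof}
For unit $u,v,a$, the variable $\sigma(u^\top x)\,a^\top\nabla\phi_v(x)$ is a product of two sub-Gaussian variables. On an $n^{-10}$-net of triples, Bernstein's inequality bounds all its centered empirical means by $C\sqrt{d\log n/n}$. For smooth $\sigma$ this extends to all triples by Lipschitz continuity, since $\max_k\|x_k\|\le n$ with high probability.

For $|\cdot|$, the additional error from sign changes is dominated by $2|u^\top x||a^\top x|1\{|v^\top x|\le n^{-9}\}$ at a net point. This function has negligible mean, and the same Bernstein bound applies to it. The estimate passes to Clarke subgradients by taking limits and convex combinations.

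Hence $\|\zeta_i\|\le C(r+M_W)\sqrt{d\log n/n}\,\|w_i\|$. When $M_W=2r$, we have $\|f_W\|\ge2r\sqrt{c_0}$ and $\|f_*\|=(1+o(1))r\sqrt{c_0}$. So $\dot M_W=4\langle f_*-f_W,f_W\rangle+o(1)<0$ there. Finally, $\|\dot w_i\|\le Cr\|w_i\|$, so no neuron vanishes.
\end{proof}

\begin{lemma}\label{lem:gron}
Let $W,W'$ be absolutely continuous configurations on an interval $[t',t'']$ of length at most $P$. Put $\Delta_i=w_i-w_i'$, and assume $M_W\le P$ and $\|\Delta_i\|\le m^{-1/20}\|w_i\|$. Suppose that $\xi_t\in L^2$ and the scalar functions $\Lambda$, $\varrho\ge0$ and $\omega>0$ satisfy
\begin{gather*}
\tfrac12\ddt\|\Delta_i\|^2\le\Lambda\|\Delta_i\|^2-\langle\xi,D\phi_{w_i}[\Delta_i]\rangle+\varrho\|w_i\|\|\Delta_i\|,\\
\|\xi-(f_W-f_{W'})\|\le\varrho,\qquad\exp\int_s^t\Lambda\le P\,\frac{\omega(t)}{\omega(s)}\quad(s\le t).
\end{gather*}
Let $\mathcal E^2=\max_i\|\Delta_i(t')\|^2/\omega(t')^2+\int_{t'}^{t''}\varrho^2/\omega^2$. Then $\|\xi\|\le\varrho+P\omega\mathcal E$. Moreover, $\|\Delta_i\|\le P\omega\mathcal E$ for every $i$ with $\sup_t\|w_i\|\le P$.
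\end{lemma}
\begin{proof}
Let $\Delta^2=\frac1m\sum_i\|\Delta_i\|^2$. By Lemma~\ref{lem:kernel}, $\frac1m\sum_iD\phi_{w_i}[\Delta_i]=\xi+\xi'$ with $\|\xi'\|\le\varrho+Pm^{-1/40}\Delta$. Note that $-\langle\xi,\xi+\xi'\rangle\le\|\xi'\|^2/4$. Averaging the hypothesis over $i$ therefore gives
\[
\ddt\Delta^2\le\Big(2\Lambda+\frac1{1+t''-t'}\Big)\Delta^2+P\varrho^2 .
\]
So $\Delta\le P\omega\mathcal E$, and $\|\xi\|\le\varrho+P\Delta$ gives the first claim. For the second, integrate $\ddt\|\Delta_i\|\le\Lambda\|\Delta_i\|+C(\|\xi\|+\varrho)\|w_i\|$.
\end{proof}

\end{document}
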